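\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\scrl}{\mathcal{L}}
\newcommand{\scrm}{\mathcal{M}}
\newcommand{\head}[1]{\bigskip\par\noindent{\bf #1}\ }
\newcommand{\pf}[1][Proof]{\medskip\par\noindent{\sc #1.}\ }
\newcommand{\stopproof}{\hfill$\blacksquare$\bigskip}

\begin{document}

\title{A General Limitation on Event-Chain\\ and Lifted Metropolis Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a variational lower bound on integrated autocorrelation times
that does not require detailed balance. It holds for lifted Metropolis
algorithms and for event-chain algorithms in which each smooth factor of
the energy is balanced separately, and it is controlled by the rates at
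which moves are vetoed. For the lattice $\phi^4$ model, with the usual
site and bond factors and field-independent velocities of equal mean size
at all sites, it follows that no event chain has a smaller dynamic
critical exponent than Langevin dynamics, for any observable. With
arbitrary volume-preserving flows, local or not, the autocorrelation time
of the magnetization is still at least a multiple of the susceptibility.
For the $O(N)$ model in dimension $d\ge3$ we obtain a bound in terms of the
two-point function, for spatially homogeneous chains with bond factors
whose events keep the plane of rotation. Under standard static scaling it
reads $z\ge\min(d-2,2-\eta)$. For the three-dimensional Heisenberg model
this is $z\ge1$, which matches the value seen in simulations.
\end{abstract}

\noindent
{\bf PACS number(s):} 02.70.Tt, 02.50.Ga, 05.50.+q, 64.60.Ht

\clearpage

A quarter of a century ago it was found that a Markov chain can be
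accelerated by ``lifting'' it \cite{DHN,CLP}: one adds a variable that
remembers a direction of motion, and gives up detailed balance. The
event-chain algorithm \cite{ECMC} carries this idea over to many-body
systems. Its record against critical slowing-down is impressive but uneven.
The measured dynamic critical exponent is $z\approx0$ for the free field
and the two-dimensional $O(3)$ model \cite{HS}, $z\approx1$ for the
three-dimensional Heisenberg model \cite{NMKH}, and $z\approx2$ for the
two-dimensional $XY$ model near its transition \cite{HS,LK}.

The known general limitation is that lifting gains at most a square root
\cite{CLP,EL}. This says little here: on a lattice of $V=L^d$ sites, the
square root of $VL^z$ steps is less than one sweep as soon as $d>z$.
The same is true of a recent lower bound of order $V^{1/2}$ events
\cite{Chevallier}. Diffusive behavior has been established in scaling
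limits for Gaussian targets \cite{scaling}, but these do not describe an
interacting critical point.

For reversible Metropolis algorithms, Caracciolo, Pelissetto and Sokal
\cite{CPS} obtained a bound that is indifferent to how cleverly the moves
are proposed. They estimated the mean-square change of the energy in one
step and then applied the spectral theorem. Without detailed balance the
second part of this argument fails, since small steps may add up
coherently; indeed that is the purpose of lifting. We show here that the
randomness of the accept/reject decisions limits such coherence, for every
trial observable. The outcome is a Rayleigh--Ritz principle for
irreversible algorithms (Theorem~1). Its main consequences are that the
usual event chains for the $\phi^4$ model are no faster than Langevin
dynamics, up to constants (Theorem~2), and that those for the $O(N)$ model
suffer critical slowing-down in $d\ge3$ (Theorem~3).

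We first describe the two kinds of algorithm. Both act on pairs
$X=(x,h)$, where $x\in S$ is the configuration and $h$ is the lifting
variable. Both are started in an invariant measure $\hat\pi$ whose
$x$-marginal is the desired distribution $\pi$, and $\av{\cdot}$ denotes the
corresponding expectation. We use discrete notation for $h$, and in the
first case also for $x$; continuous variables need only notational changes.

A {\em lifted Metropolis algorithm}\/ is given by an involution
$X\mapsto X'$ (the proposal) and acceptance probabilities $a_X$ satisfying
\begin{equation}
  \hat\pi_X\,a_X=\hat\pi_{X'}\,a_{X'} .                       \label{db}
\end{equation}
In one step we first replace $X$ by $X'$ with probability $a_X$. We then
apply an {\em arbitrary}\/ transition matrix that preserves $\hat\pi$ and
leaves $x$ unchanged. The Metropolis--Hastings method \cite{MH} is
recovered by storing the proposed configuration in $h$ and redrawing it
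after each test. Sequential updating is obtained by storing a clock in $h$.
Guided walks \cite{DHN} are obtained by storing a direction, which is
reversed by the proposal and reversed again after the test. We write
\[
  r_X=(1-a_X)+(1-a_{X'})
\]
for the sum of the rejection probabilities of a move and its inverse.
For an observable $F=F(x)$ we set, with $0/0=0$,
\begin{equation}
  D(F)=\frac12\sum_X\hat\pi_X\,a_X\,\frac{[F(X')-F(X)]^2}{r_X}.
                                                              \label{D1}
\end{equation}

An {\em event chain}\/ runs in continuous time. Now $S$ is $\R^n$ or a
compact manifold, $\pi\propto e^{-H}dx$, and $H=\sum_\alpha U_\alpha$ is a
finite sum of smooth {\em factors}. We take $\hat\pi=\pi\otimes\nu$ for
some probability measure $\nu$. Each $h$ specifies a complete
volume-preserving flow $\dot x=v_h(x)$. Put
\[
  w_\alpha(x,h)=v_h(x)\cdot\nabla U_\alpha(x),\qquad
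  w_\alpha^\pm=\max(\pm w_\alpha,0).
\]
Factor $\alpha$ vetoes the motion at rate $w_\alpha^+$. At such an
{\em event}, $h$ is replaced by $h'$ with a probability $Q_\alpha(h,h')$
that may depend on $x$. These lifting rules are arbitrary, subject to the
usual balance condition for each factor at each $x$:
\begin{equation}
  \sum_h\nu_h\,w_\alpha^+(h)\,Q_\alpha(h,h')=\nu_{h'}\,w_\alpha^-(h').
                                                              \label{bal}
\end{equation}
In addition, $h$ may be updated by any $\nu$-preserving rule at a discrete
set of times, fixed or chosen independently of the run. We assume that
events do not accumulate, and that their mean rate
\begin{equation}
  \Lambda=\sum_\alpha\av{w_\alpha^+}=\frac12\sum_\alpha\av{|w_\alpha|}
                                                              \label{rate}
\end{equation}
is positive and finite; the second equality follows from (\ref{bal}).
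This class contains the algorithms of \cite{HS,NMKH,LK} and the local
bouncy particle sampler \cite{BPS}.

Let $F$ be a locally Lipschitz observable. A {\em stress}\/ for $F$ is a
family of measurable functions $c_\alpha(x,h)$ such that $c_\alpha$ is
unchanged by events of type $\alpha$ and
\begin{equation}
  v_h\cdot\nabla F=\sum_\alpha c_\alpha w_\alpha
  \qquad\hat\pi\hbox{-almost everywhere}.                     \label{stress}
\end{equation}
In particular, any representation
$\nabla F=\sum_\alpha c_\alpha(x)\nabla U_\alpha$ gives a stress, whatever
the flows and the lifting rules. Having chosen a stress, we set
\begin{equation}
  D(F)=\sum_\alpha\av{c_\alpha^2\,w_\alpha^+}.                \label{D2}
\end{equation}

Everything below rests on the fact that an observable with finite $D(F)$
moves at most diffusively, over any length of time:

\head{Proposition.}
For either kind of algorithm, let $F\in L^2(\pi)$ with $D(F)<\infty$. Then
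\begin{equation}
  F(x_t)-F(x_0)=M_t-M_t^*,                                    \label{dec}
\end{equation}
where $M$ is a martingale for the history of the run with $M_0=0$,
the conditional mean of $M_t^*$ given $X_t$ is zero, and
$\av{M_t^2}=\av{(M_t^*)^2}=t\,D(F)$. In particular,
\begin{equation}
  \av{[F(x_t)-F(x_0)]^2}\le4t\,D(F).                          \label{msd}
\end{equation}

\pf
Consider first a lifted Metropolis algorithm, and put
$c_X=[F(X')-F(X)]/r_X=-c_{X'}$. Suppose that a test takes $X$ to
$\tilde X\in\{X,X'\}$, and let $I$ be the indicator of acceptance. Define
\[
  m=c_X\,(I-a_X),\qquad m^*=c_{\tilde X}\,(I-a_{\tilde X}).
\]
Then $m-m^*$ equals $0$ on rejection and $c_Xr_X$ on acceptance, so it is
always the change in $F$. The conditional mean of $m$ given the past is
zero. By (\ref{db}), the pairs $(X,I)$ and $(\tilde X,I)$ have the same
law. Since the rest of the run depends on the test only through $\tilde X$,
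the conditional mean of $m^*$ given $\tilde X$ and all later history is
also zero. Finally,
\[
  \av{(m^*)^2}=\av{m^2}=\sum_X\hat\pi_X\,a_X(1-a_X)\,c_X^2=D(F),
\]
by symmetrization under $X\leftrightarrow X'$. Let $M_t$ and $M_t^*$ be the
sums of $m$ and $m^*$ over the first $t$ tests. The terms of each sum are
orthogonal, and the claims follow.

For an event chain we need the time-reversed process (cf.\ \cite{LP}).
By (\ref{bal}) there are transition matrices $Q_\alpha^*$ with
\[
  \nu_h\,w_\alpha^+(h)\,Q_\alpha(h,h')
  =\nu_{h'}\,w_\alpha^-(h')\,Q_\alpha^*(h',h).
\]
Suppose that $[0,t]$ contains no additional update of $h$. A history with
events of types $\alpha_1,\dots,\alpha_n$ at times $t_1<\dots<t_n$, and
successive lifting variables $h_0,\dots,h_n$, has density
\[
  \pi(x_0)\,\nu_{h_0}\;e^{-\int_0^t\sum_\alpha w_\alpha^+ds}\,
  \prod_{k=1}^n w_{\alpha_k}^+(h_{k-1})\,Q_{\alpha_k}(h_{k-1},h_k)
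\]
with respect to $dx_0\,dt_1\cdots dt_n$. Since
$\sum_\alpha(w_\alpha^+-w_\alpha^-)=dH/ds$, this equals
\[
  \pi(x_t)\,\nu_{h_n}\;e^{-\int_0^t\sum_\alpha w_\alpha^-ds}\,
  \prod_{k=1}^n w_{\alpha_k}^-(h_k)\,Q^*_{\alpha_k}(h_k,h_{k-1}).
\]
Moreover $dx_0=dx_t$, because the flows preserve volume. Hence $X_t$ has
law $\hat\pi$, and the run read backwards from time $t$ is an event chain
with flows $-v_h$, rates $w_\alpha^-$ and rules $Q_\alpha^*$. A
$\nu$-preserving update of $h$ reverses to another such update, so the
conclusion persists when these are present.

Let $N_\alpha$ count the events of type $\alpha$, and define
\[
  M_t=\sum_\alpha\int_0^tc_\alpha\,(w_\alpha^+\,ds-dN_\alpha),\qquad
  M_t^*=\sum_\alpha\int_0^tc_\alpha\,(w_\alpha^-\,ds-dN_\alpha).
\]
Then (\ref{dec}) is the time integral of (\ref{stress}). The value of
$c_\alpha$ is the same just before and just after an event of type
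$\alpha$. Therefore $M$ is a compensated sum of jumps for the forward
process, and $M_t^*$ is one for the backward process started at $X_t$. The
variance of each is the expected sum of the squared jumps, namely
$t\,D(F)$.
\stopproof

In words: the energy that a factor gains while moving uphill is tied to the
number of its vetoes by the law of large numbers. The energy that it loses
while moving downhill is tied to the {\em same}\/ number by time reversal.
The net change is thus a difference of two noises, however the motion is
redirected. The form of (\ref{dec}) is borrowed from the decomposition of
Lyons and Zheng \cite{LZ} for reversible processes.

We next turn to autocorrelation times. For a non-constant $A\in L^2(\pi)$,
let $\bar A_T$ be the time average of $A$ over a run of length $T$, and let
$\rho_{AA}(t)$ be the correlation coefficient of $A(x_0)$ and $A(x_t)$.
We define
\[
  \tau_{int,A}=\liminf_{T\to\infty}\frac{T\var(\bar A_T)}{2\var(A)} .
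\]
For a stationary process this is the usual
$\frac12\sum_{t=-\infty}^\infty\rho_{AA}(t)$, or
$\int_0^\infty\rho_{AA}(t)\,dt$, whenever the latter converges absolutely.

\head{Theorem 1.}
Under the hypotheses of the Proposition, with $F$ non-constant, every
observable $A$ and every run length $T$ satisfy
\begin{equation}
  \var(\bar A_T)\ge\frac{\cov(A,F)^2}{\var(F)+T\,D(F)},       \label{CR}
\end{equation}
where the variance and covariance on the right are taken in $\pi$.
Furthermore,
\begin{equation}
  \tau_{int,A}\ge\frac{\cov(A,F)^2}{2\var(A)\,D(F)},\qquad
  \rho_{FF}(t)\ge1-\frac{2t\,D(F)}{\var(F)} .                 \label{main}
\end{equation}

\pf
Subtract the means from $A$ and $F$. For $t\le T$, the Proposition shows
that $A(x_t)$ is orthogonal to $M_t^*$ and to $M_T-M_t$. Hence
\[
  \cov(A,F)=\av{A(x_t)F(x_t)}=\av{A(x_t)\,[F(x_0)+M_T]} .
\]
Average over $t$ and apply the Schwarz inequality, using
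$\av{[F(x_0)+M_T]^2}=\var(F)+T\,D(F)$. This proves (\ref{CR}), and the
first bound in (\ref{main}) follows as $T\to\infty$. The second restates
(\ref{msd}).
\stopproof

One can read (\ref{CR}) as a Cram\'er--Rao inequality. If $\pi$ is tilted by
$e^{\epsilon F}$, the mean of $A$ moves by about $\epsilon\cov(A,F)$, while
the vetoes reveal $\epsilon$ only at the Fisher-information rate $D(F)$.
Information bounds of this sort have been used for Gibbs samplers
\cite{GMW} and in stochastic thermodynamics \cite{DS}. The constant in the
first bound of (\ref{main}) is optimal. Equality holds for a two-state
Metropolis chain, and for the one-dimensional zig-zag process the supremum
over $F$ reproduces the exact asymptotic variance of Bierkens and Duncan
\cite{BD}.

For event chains there is also a mechanical picture. Regard $\nabla F$ as
an external load, to be carried by the forces $c_\alpha\nabla U_\alpha$.
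Then $D(F)$ is the power dissipated when each factor is replaced by a
viscous damper. If every load can be carried close to where it is applied,
the event chain is no faster than a local diffusion.

\bigskip

{\bf Example 1.} {\em Lifted single-spin-flip algorithms.}\/
Given a lifted Metropolis algorithm, let $\bar P$ be the matrix of
equilibrium transition probabilities from $x_0$ to $x_1$. By (\ref{db}),
$\bar P$ satisfies detailed balance for $\pi$; it is the chain that has been
lifted. Suppose that $r_X\ge\delta>0$ for all moves that change $x$. Then
$D(F)\le\av{F\,(1-\bar P)F}/\delta$. The spectral theorem gives
\[
  \sup_F\frac{\cov(A,F)^2}{\av{F\,(1-\bar P)F}}
  =\var(A)\,\bigl(\bar\tau_{int,A}+\tfrac12\bigr),
\]
where $\bar\tau$ refers to $\bar P$. So for every observable,
\begin{equation}
  \tau_{int,A}\ge\frac\delta2\,\bigl(\bar\tau_{int,A}+\tfrac12\bigr).
                                                              \label{gain}
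\end{equation}
For heat-bath flips of Ising spins, $\delta=1$ (compare \cite{GMW}). For
the bond-by-bond Metropolis filter
$a=\prod_\alpha\min(1,e^{-\Delta U_\alpha})$ on the square lattice,
$r_X\ge1-a_Xa_{X'}=1-e^{-8\beta}$. At the critical point, therefore, no
lifting of the present kind gains more than a factor $2.07$. For the ordinary
Metropolis filter, $r_X=1-e^{-|\Delta H|}$, and (\ref{gain}) is useful only
if there are no zero-energy flips, as on the honeycomb lattice.

\bigskip

The strongest consequences of Theorem~1 concern event chains. In the next
two examples the lattice is a $d$-dimensional torus of side $L\ge3$ and
volume $V$. As in \cite{NMKH}, a {\em sweep}\/ means $V$ events on average,
that is, a time $V/\Lambda$. The letters $c,C$ denote positive constants
that depend only on $d$ and on the factors, locally uniformly in their
coefficients. They do not depend on $L$, on the observable, on the flows or
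on the lifting rules. In particular they are uniform near a critical point.

\bigskip

{\bf Example 2.} {\em The $\phi^4$ model.}\/
Let $d\ge2$ and
\begin{equation}
  H=\sum_{\av{ij}}\tfrac12(\phi_i-\phi_j)^2+\sum_iU(\phi_i),\qquad
  U(y)=\lambda(y^2-b^2)^2,                                    \label{phi4}
\end{equation}
with $\lambda,b>0$. Put $\scrm=\sum_i\phi_i$ and $\chi=\av{\scrm^2}/V$. In the
standard algorithm \cite{HS} a single spin moves at unit speed. A veto by
a bond passes the motion to the neighbor, and a veto by $U$ reverses it.
We compare event chains with the Langevin dynamics
$d\phi=-\nabla H\,dt+\sqrt2\,dW$, whose autocorrelation times we denote by
$\tau^{\rm Lang}$.

\head{Theorem 2.}
(a) Let the factors be the individual terms of (\ref{phi4}). Suppose that
each $v_h\in\R^V$ is independent of $\phi$, and that
$\bar v=\sum_h\nu_h|v_{h,i}|$ is the same at all sites $i$. Then for every
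observable $A$,
\begin{equation}
  \tau_{int,A}\ge c\,\bigl(\tau^{\rm Lang}_{int,A}-1\bigr)
  \quad\hbox{sweeps}.                                         \label{2a}
\end{equation}
(b) Let the factors be any translation-invariant family of polynomials with
sum $H$, each involving one site or the two ends of one bond. Then for
arbitrary flows,
\begin{equation}
  \tau_{int,\scrm}\ge c\,\chi\quad\hbox{sweeps}.              \label{2b}
\end{equation}

\pf
We start with a static estimate. Integration by parts gives
$\av{\phi\cdot\nabla H}=V$. Hence $\av{\phi_iU'(\phi_i)}\le1$, and so
$\av{\phi_i^2}\le C$. With probability at least $\frac12$, the spins
adjacent to a given site or plaquette $B$ are therefore bounded by a
constant. Conditioning on them, we see that
\begin{equation}
  \av{\Phi(\phi_B)}\ge c                                      \label{pos}
\end{equation}
for any fixed continuous $\Phi\ge0$ that is not identically zero.

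\medskip
(a) Let $F$ be smooth with compact support. Let $i'$ be the neighbor of $i$
in the positive first direction, and let $e_i$ be the coordinate vectors of
$\R^V$. The load $\partial_iF\,e_i$ can be carried by the site factor $U_i$,
or by the bond factor $U_{ii'}$ together with $U_{i'}$:
\[
  e_i=\frac{\nabla U_i}{U'(\phi_i)}
     =\frac{\nabla U_{ii'}}{\phi_i-\phi_{i'}}
      +\frac{\nabla U_{i'}}{U'(\phi_{i'})} .
\]
The first choice alone would give a logarithmically divergent $D(F)$. So in
each configuration we make the choice that attains
\[
  R_i=\min\left\{\frac1{|U'(\phi_i)|},\;
      \frac1{|\phi_i-\phi_{i'}|}+\frac1{|U'(\phi_{i'})|}\right\}.
\]
The $\nu$-averages of $w_i^+$ and $w_{ii'}^+$ are at most
$\bar v|U'(\phi_i)|$ and $\bar v|\phi_i-\phi_{i'}|$, and each factor serves
at most two sites. The resulting stress therefore has
\begin{equation}
  D(F)\le2\bar v\sum_i\av{R_i\,(\partial_iF)^2}.              \label{DR}
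\end{equation}

Write $\zeta=(\phi_i,\phi_{i'})\in\R^2$. We claim that for smooth compactly
supported $f(\phi)$,
\begin{equation}
  \av{R_if^2}\le C\,\av{f^2+|\nabla_\zeta f|^2}.              \label{hardy}
\end{equation}
Let $Z=\{0,\pm b\}$, so that $|U'(y)|\ge c\dist(y,Z)$. Let $\ell$ and $\ell'$
be the distances of $\phi_i$ and $\phi_{i'}$ from $Z$. Either
$\ell\ge\ell'/2$, or else $|\phi_i-\phi_{i'}|\ge\ell'/2>\ell$. In both
cases $R_i\le C/\dist(\zeta,Z^2)$. Fix a smooth compactly supported
function $\theta(\zeta)$ that equals $1$ within distance $1$ of $Z^2$, and put
$\psi=\theta f$. Then
\[
  R_if^2\le Cf^2+C\sum_{p\in Z^2}\frac{\psi^2}{|\zeta-p|}.
\]
In the plane, $1/|\zeta-p|$ is the divergence of the unit vector field
$(\zeta-p)/|\zeta-p|$. Integrating by parts against $e^{-H}$, we get
\[
  \av{\psi^2/|\zeta-p|}
  \le\av{2|\psi|\,|\nabla_\zeta\psi|+\psi^2|\nabla_\zeta H|}
  \le\av{2\psi^2+|\nabla_\zeta\psi|^2+\psi^2|\nabla_\zeta H|^2}.
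\]
A second integration by parts gives
$\av{\psi^2|\nabla_\zeta H|^2}
 =\av{2\psi\nabla_\zeta\psi\cdot\nabla_\zeta H+\psi^2\Delta_\zeta H}$,
whence
\[
  \av{\psi^2|\nabla_\zeta H|^2}
  \le\av{4|\nabla_\zeta\psi|^2+2\psi^2\Delta_\zeta H}.
\]
Since $\Delta_\zeta H=4d+U''(\phi_i)+U''(\phi_{i'})$ is bounded on the
support of $\theta$, (\ref{hardy}) follows.

Let $\scrl=-\Delta+\nabla H\cdot\nabla$, so that $-\scrl$ generates the
Langevin dynamics. The Bochner identity \cite{BGL} reads
\[
  \av{(\scrl F)^2}=\sum_{i,j}\av{(\partial_i\partial_jF)^2}
     +\sum_{i,j}\av{\partial_iF\,(\partial_i\partial_jH)\,\partial_jF}.
\]
The Hessian of $H$ is bounded below by $-4\lambda b^2$, and
$\av{|\nabla F|^2}=\av{F\scrl F}$. Applying (\ref{hardy}) with
$f=\partial_iF$ in (\ref{DR}), we conclude that
\[
  D(F)\le C\bar v\,\av{F\scrl F+(\scrl F)^2}.
\]
By Theorem~1, with $\tau_{int,A}$ in the time units of the flow,
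\[
  \cov(A,F)^2\le C\bar v\,\tau_{int,A}\var(A)\,
     \av{F\scrl F+(\scrl F)^2}.
\]
The smooth compactly supported functions form a core for $\scrl$
\cite{BGL}, so this inequality extends to the whole domain of $\scrl$. On
a finite lattice $\scrl$ has a spectral gap. We may thus center $A$ and take
$F=(\scrl+\scrl^2)^{-1}A=\scrl^{-1}A-(1+\scrl)^{-1}A$, which yields
\[
  C\bar v\,\tau_{int,A}\ge
  \frac{\av{A\,\scrl^{-1}A}-\av{A\,(1+\scrl)^{-1}A}}{\var(A)}
  \ge\tau^{\rm Lang}_{int,A}-1 .
\]
Finally, $\Lambda/V\ge\frac12\bar v\,\av{|U'(\phi_0)|}\ge c\bar v$ by
(\ref{rate}) and (\ref{pos}). This proves (\ref{2a}).

\medskip
(b) We first find a site or plaquette $B$ such that the gradients of the
factors supported in $B$ span $\R^B$ outside the zero set of a non-zero
polynomial. If there is a non-constant one-site factor, one site will do.
Otherwise, add up the factors on a bond $\av{ij}$, where $j$ follows $i$ in
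direction $\mu$. The mixed derivative of this sum is $-1$. Its partial
derivatives are therefore $p_\mu(\phi_i)-\phi_j$ and $q_\mu(\phi_j)-\phi_i$,
for some polynomials $p_\mu,q_\mu$. Since
$\sum_\mu[p_\mu(y)+q_\mu(y)]=2dy+U'(y)$ is cubic, we may assume that $p_1$
or $q_1$ has degree at least $2$. Let $y_1,\dots,y_4$ be the spins in
cyclic order around a plaquette in the $(1,2)$ plane. The determinant of
the four bond gradients is
\begin{align*}
  &[p_1(y_1)-y_2]\,[p_2(y_2)-y_3]\,[q_1(y_3)-y_4]\,[q_2(y_4)-y_1]\\
  &\qquad-[q_1(y_2)-y_1]\,[q_2(y_3)-y_2]\,[p_1(y_4)-y_3]\,[p_2(y_1)-y_4].
\end{align*}
If $\deg p_1\ge2$, substitute $y_2=p_1(y_1)$. The first product vanishes,
but no bracket in the second vanishes identically, because $q_1\circ p_1$
cannot be the identity. If $\deg q_1\ge2$, substitute $y_1=q_1(y_2)$ and
argue in the same way. So the determinant is a non-zero polynomial.

We can now choose $\epsilon>0$ and a smooth $\Phi\ge0$, not identically
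zero, supported in a small closed ball in $(\epsilon,\infty)^B$ on which the
gradients span. Then $\nabla\Phi$ is a combination of them with bounded
coefficients. Let $F$ be the sum of the $V$ translates of $\Phi(\phi_B)$.
It has a stress with $|c_\alpha|\le C$, so that $D(F)\le C\Lambda$.

It remains to bound $\cov(\scrm,F)$. Take $0\in B$, and let $m(\phi_B)$ be
the conditional mean of $\scrm$ given $\phi_B$. This function is odd. It is
increasing in each variable by the FKG inequality \cite{FKG}. Also,
$m(y,\dots,y)$ is concave for $y\ge0$ by the GHS inequality, which says that
the magnetization of a $\phi^4$ ferromagnet has non-positive second
derivatives in non-negative external fields \cite{GHS}. Writing
$m_\epsilon=m(\epsilon,\dots,\epsilon)$, we deduce that
\[
  |m(\phi_B)|\le\Bigl(1+\max_{i\in B}|\phi_i|/\epsilon\Bigr)m_\epsilon .
\]
Hence $\chi=\av{\phi_0\,m(\phi_B)}\le Cm_\epsilon$. On the support of $\Phi$
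we have $m\ge m_\epsilon$, so (\ref{pos}) gives
\[
  \cov(\scrm,F)=V\av{\Phi\,m}\ge Vm_\epsilon\av{\Phi}\ge cV\chi .
\]
Theorem~1 now yields $\tau_{int,\scrm}\ge c\,\chi V/\Lambda$, which is
(\ref{2b}).
\stopproof

In terms of exponents, (b) says that $z\ge\gamma/\nu$, and (a) says that $z$
is at least the exponent of Langevin dynamics. Numerical estimates of the
latter for the Ising universality class are $2.17$ in $d=2$ and $2.02$ in
$d=3$ \cite{zA}. Neither part requires the velocities or the lifting rules
to be local. So the value $z\approx0$ observed for the free field \cite{HS}
does not survive at the critical point for any fixed $\lambda>0$, and it
cannot be restored by tuning the chain length or by moving whole blocks of
spins.

\bigskip

{\bf Example 3.} {\em The $O(N)$ model in $d\ge3$.}\/
Let $\sigma_i$ be unit vectors in $\R^N$, with $2\le N<V$, and take the
factors $U_{ij}=-\beta\,\sigma_i\cdot\sigma_j$ with $\beta>0$. The lifting
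variable specifies the generator $K$ of unit-speed rotations in some plane,
together with angular velocities $\omega\in\R^V$. The flow is
$\dot\sigma_i=\omega_iK\sigma_i$. We assume that events do not change $K$,
although the additional updates of $h$ may do so. We also assume
homogeneity: the $\nu$-average of $|\omega_i-\omega_j|$ given $K$ has the
same value $\bar v$ for every bond and every $K$. The algorithms of
\cite{HS,NMKH}, in which one spin rotates at a time, are of this type.

Let $G(i)=\av{\sigma_0\cdot\sigma_i}$, which is non-negative by Griffiths'
first inequality, and put
\[
  \chi=\sum_iG(i),\qquad Y=\sum_i\frac{G(i)}{(1+|i|)^{d-2}},
\]
where $|i|$ is the distance on the torus. Let $\chi_*$ be the $(N+1)$-st
largest eigenvalue, counted with multiplicity, of the matrix $G(i-j)$. For
non-zero $u\in\R^V$ we consider the rotation-invariant observable
$F_u=|\sum_iu_i\sigma_i|$.

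\head{Theorem 3.}
Under these assumptions, for all $A$ and $u$,
\begin{equation}
  \tau_{int,A}\ge c\,\frac{\cov(A,F_u)^2}{\var(A)\,|u|^2\,Y}
  \quad\hbox{sweeps}.                                         \label{3a}
\end{equation}
There exists $u$ for which
\begin{equation}
  \tau_{int,F_u}\ge c\,\chi_*/Y\quad\hbox{sweeps}.            \label{3b}
\end{equation}
If $L$ is even and $\chi\le L^2$, then $Y\le C\chi^{1/2}$ for $d=3$,
$Y\le C\log2\chi$ for $d=4$, and $Y\le C$ for $d\ge5$.

\pf
Let $n$ be the unit vector along $\sum_iu_i\sigma_i$, which is defined
almost everywhere. Along the flow,
\[
  \dot F_u=\sum_i\omega_is_i,\qquad s_i=u_i\,n\cdot K\sigma_i,\qquad
  w_{ij}=-\beta(\omega_i-\omega_j)\,K\sigma_i\cdot\sigma_j .
\]
Since $K$ is antisymmetric, $\sum_is_i=0$. Let $I_{ij}=-I_{ji}$ be any
current on the bonds, depending only on $\sigma$ and $K$, with
$\sum_jI_{ij}=s_i$. Then
$\dot F_u=\sum_{\av{ij}}I_{ij}(\omega_i-\omega_j)$, so that
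$c_{ij}=-I_{ij}/(\beta K\sigma_i\cdot\sigma_j)$ is a stress. With the
``conductances'' $\kappa_{ij}=|K\sigma_i\cdot\sigma_j|$ we obtain
\begin{equation}
  D(F_u)\le\frac{\bar v}\beta\sum_e\av{I_e^2/\kappa_e},       \label{joule}
\end{equation}
where $e$ runs over the bonds.

Let $g$ be the Green function of the lattice Laplacian on the torus, with
the zero mode removed. It obeys the standard bound
$|g(i)|\le C(1+|i|)^{2-d}$. The current
\[
  I^0_{ij}=n\cdot KJ_{ij},\qquad
  J_{ij}=\sum_k[g(i-k)-g(j-k)]\,u_k\sigma_k ,
\]
has the required divergence. We have $|I_e^0|\le|J_e|$ and
\begin{equation}
  \sum_e\av{|J_e|^2}=\sum_{k,l}u_ku_l\,g(k-l)\,G(k-l)\le C|u|^2Y.
                                                              \label{J}
\end{equation}

This current must be steered around the bonds of small conductance. For
each bond $e$ fix a plaquette $P_e$ containing it, and let
\[
  R_e=\min\Bigl\{\kappa_e^{-1},
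        \sum_{e'\in P_e,\ e'\ne e}\kappa_{e'}^{-1}\Bigr\}.
\]
Send $I_e^0$ through $e$ or around the other three sides of $P_e$, whichever
attains the minimum. The resulting current $I$ has the same divergence as
$I^0$. Each bond lies on a bounded number of these routes, so
$\sum_eI_e^2/\kappa_e\le C\sum_eR_e|J_e|^2$.

The conditional mean of $R_e$, given $K$ and the spins outside $P_e$, is at
most $C$. Indeed, the four spins of $P_e$ have a bounded conditional
density, so it suffices to take them independent and uniform. Let
$(\varrho_i,\vartheta_i)$ be the polar coordinates of the projection of
$\sigma_i$ on the plane of $K$. Then
$\kappa_{ij}=\varrho_i\varrho_j|\sin\vartheta_{ij}|$ with
$\vartheta_{ij}=\vartheta_i-\vartheta_j$, and
\[
  R_e\le\prod_{i\in P_e}\varrho_i^{-1}\sum_{e'\in P_e,\ e'\ne e}
     \frac1{\max(|\sin\vartheta_e|,|\sin\vartheta_{e'}|)} .
\]
Each $\varrho_i^{-1}$ has finite mean. The angles $\vartheta_e$ and
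$\vartheta_{e'}$ are independent, uniform, and independent of the radii.
The right side is therefore integrable.

The spins of $P_e$ contribute at most $C\sum_{k\in P_e}|u_k|$ to $J_e$, and
the remaining part of $J_e$ is fixed by the conditioning. Consequently
\[
  \av{R_e|J_e|^2}\le C\av{|J_e|^2}+C\sum_{k\in P_e}u_k^2 .
\]
With (\ref{joule}), (\ref{J}) and $Y\ge1$, this gives
$D(F_u)\le C\bar v\,|u|^2Y$. The conditional density of two spins is also
bounded below, so $\Lambda=\frac12\beta\bar v\sum_e\av{\kappa_e}\ge c\bar vV$.
Now (\ref{3a}) follows from Theorem~1.

For (\ref{3b}) we need $u$ with $\var(F_u)\ge c\chi_*|u|^2$, and we may
assume $\chi_*>0$. Let $u^0,\dots,u^N$ be real orthonormal eigenvectors of
$G$ with eigenvalues $\chi_k\ge\chi_*$. For a unit vector $y\in\R^{N+1}$
put $u(y)=\sum_ky_k\chi_k^{-1/2}u^k$ and $f_y=F_{u(y)}$. Then
$|u(y)|^2\le1/\chi_*$ and $\av{f_y^2}=1$, so that
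\[
  \var(f_y)=1-\av{f_y}^2\ge1-\av{f_y}=\tfrac12\av{(f_y-1)^2}.
\]
In each configuration $f_y=|\Gamma y|$ for some $N\times(N+1)$ matrix
$\Gamma$. The average of $(|\Gamma y|-1)^2$ over the unit sphere is
continuous in $\Gamma$ and tends to infinity with $\|\Gamma\|$. It never
vanishes, because $\Gamma$ has a kernel. So it is bounded below by a
positive constant depending only on $N$. Hence $\var(f_y)\ge c$ for some
$y$, as required.

Finally, for even $L$ the infrared bound \cite{FSS} states that
$\hat G(k)\le(N/\beta)\,\hat g(k)$ at all non-zero momenta. Apply it to the
indicator function of a cube of side $2\ell\le L$. Since $G\ge0$, we find
\[
  \sum_{|i|\le\ell}G(i)\le C\,(\ell^2+\chi\,\ell^d/V).
\]
If $\chi\le L^2$, the left side is thus at most $C\min(\ell^2,\chi)$ for all
$\ell\ge1$. Hence $Y\le C\sum_\ell\ell^{2-d}\min(\ell^2,\chi)$, summed
over $\ell=1,2,4,\dots$, and the stated bounds follow.
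\stopproof

The eigenvalues of $G$ satisfy $\hat G(k)\ge\chi(1-\frac12k^2\xi^2)$, where
$\xi^2=\sum_i|i|^2G(i)/\chi$. So $\chi_*\ge\chi/2$ once $L\ge C(1+\xi)$. For
such lattices, with $L$ even and $\chi\le L^2$, the largest autocorrelation
time is at least $c\chi^{1/2}$ sweeps in $d=3$, $c\chi/\log2\chi$ in $d=4$,
and $c\chi$ in $d\ge5$. No scaling hypothesis enters these bounds.

If we assume the usual static scaling,
$G(i)\lesssim(1+|i|)^{2-d-\eta}e^{-c|i|/\xi}$ and
$\chi_*\gtrsim\xi^{2-\eta}$, then (\ref{3b}) becomes
\begin{equation}
  z\ge\min(d-2,\;2-\eta).                                     \label{z}
\end{equation}
In $d=3$ the anomalous dimension cancels and $z\ge1$. This is the lower half
of the conjecture $z\simeq1$ made by Nishikawa {\em et al.}\/ \cite{NMKH}
for the Heisenberg model. If their measured value is exact, no lifting rule
in the present class improves on it. In $d\ge4$, where $\eta=0$, (\ref{z})
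leaves no gain in the exponent over local reversible dynamics. We prove no
matching upper bound, and vortices may well make the $XY$ model slower
than (\ref{z}) requires \cite{LK}.

\bigskip

{\bf Example 4.} {\em Self-avoiding walk of variable length.}\/
Give each $n$-step self-avoiding walk on $\mathbb{Z}^d$, $d\ge2$, the weight
$\beta^n$. Take $1/(2d-1)<\beta<1/\mu$, where $\mu$ is the connective
constant. The lifted Berretti--Sokal algorithm \cite{BS} keeps appending
random non-reversing steps, or keeps deleting steps, and changes direction
when a move fails. A deletion is accepted with probability at most
$1/[(2d-1)\beta]$. So (\ref{gain}) holds with $\delta=1-1/[(2d-1)\beta]$,
and $\delta$ tends to $1-\mu/(2d-1)>0$ at the critical point. The gain may be
large in high dimension, but in any fixed dimension it is bounded for all
observables at once.

\bigskip

We close with what escapes these bounds. The quantity $D(F)$ is infinite
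when $F$ is changed by moves that are never vetoed in either direction, as
in microcanonical overrelaxation. This agrees with the exception that
Caracciolo, Pelissetto and Sokal \cite{CPS} anticipated for sequential
updating. Hard-core vetoes, which are not random, are not covered. Nor do
we treat discrete lifts whose reversal rates are computed from the
imbalance between move rates \cite{TCV}. Lastly, if the factors are few and
large, most observables admit no stress. An irreversible algorithm that
brings the exponent of the $\phi^4$ model below $\gamma/\nu$ must therefore
change the way in which moves are vetoed; new lifting rules for site and
bond factors will not suffice.

\end{document}
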